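\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\begin{document}

\title{Bounds on the Memory Required by Analytic Deep Neural Networks with Bounded Inputs and Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent learning controllers summarize their past by a finite stack of
recorded samples. For deep neural networks (DNNs), the usual analysis of such
a stack requires an excitation condition and leaves a Taylor remainder. This
paper removes both for any fixed DNN with real-analytic activations whose
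inputs and parameters lie in compact sets. For an arbitrary stream of inputs
and labels, an online rule retains a bounded number of samples whose largest
loss is within a constant factor of the largest loss on the entire history,
for all parameters simultaneously. Offline, the factor can be made arbitrarily
close to one, and the same is true for the sum of squared errors if the
retained samples are reweighted. The analysis also shows that the
$\epsilon$-eluder dimension of such a DNN is $O(\log(1/\epsilon))$. As an
application, consider a fully actuated first-order plant with a measured state
derivative and a gain that keeps the state in the compact set. A
bounded-memory controller that globally minimizes the loss on its stored
samples comes within any prescribed factor greater than one of the ultimate
bound obtained with known ideal parameters. The memory bounds are not
explicit, and no computational efficiency is claimed. The required stack size
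can be exponential in the depth, and it is unbounded for ReLU activations.
\end{abstract}

\section{Introduction}

Lyapunov-based deep neural network (DNN) controllers adjust the weights of all
layers in real time \cite{PLGD}, and their analysis rests on a first-order
expansion of the DNN in its parameters. Patil et al.\ \cite{source} bounded
the remainder of this expansion by $\rho_0(\|\sigma\|)\|\tilde\theta\|^2$,
where $\rho_0$ is a quadratic polynomial, $\sigma$ is the input, and
$\tilde\theta$ is the parameter error. The remainder acts on the closed loop
as a disturbance \cite{Patil26}, and its bound is small only when
$\tilde\theta$ is small. Concurrent learning seeks to reduce $\tilde\theta$ by
replaying a finite history stack, under an excitation condition on the
recorded regressors or Jacobians \cite{CJ,Hart}. Such a condition depends on
the trajectory, and it fails at parameters where the DNN has a redundant
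neuron. The underlying question is whether a finite stack can stand in for the
entire past when no excitation is assumed and nothing is linearized.

For linearly parameterized models, the answer is affirmative. Subsets of
bounded size approximate the largest error on any data set \cite{AHV}, and
such summaries can be maintained online in constant space \cite{Chan}. These
arguments use a finite-dimensional linear space containing the model, which is
not available for a DNN with non-polynomial activations. For analytic models
with $p$ parameters, $2p+1$ generic inputs identify the input-output map
\cite{Sontag}, analytic families satisfy Bernstein-type inequalities on fixed
domains \cite{RY}, and the rank and stable sampling of $\tanh$ networks are
studied in \cite{GT}. A controller, however, does not choose its data. The
data may cluster at many scales near sets on which different networks almost
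agree, so the constants must be uniform over all data sets. Data summaries for
a single sigmoid are known under regularization \cite{TJF}. The eluder
dimension, which counts how often past data can fail to predict a new sample,
is logarithmic in the accuracy for linear and suitable generalized linear
models \cite{RVR}, but it is large for a single rectified linear unit (ReLU)
\cite{LKFS}.

This paper answers the question affirmatively for every fixed DNN with
real-analytic activations and compact input and parameter sets. Every data set
contains a subset of bounded size that reproduces its loss at all parameters
with a small multiplicative error and no additive remainder (Theorem
\ref{thm:offline}). For the largest loss, a bounded stack with a
constant-factor guarantee can be maintained online (Theorem \ref{thm:online}).
The eluder dimension is logarithmic in the accuracy (Theorem
\ref{thm:eluder}). As a consequence, the Taylor remainder disappears from the
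ultimate tracking bound of a fully actuated plant, provided that the state
derivative is measured, the gain confines the state, and the loss on the
stored samples is minimized globally (Theorem \ref{thm:control}).

The constants depend only on the DNN, the two compact sets, and the requested
accuracy, but they come from compactness arguments and are not explicit.
Theorem \ref{thm:lower} shows that the stack size cannot be polynomial in the
number of parameters in general, and that no bound exists for ReLU activations
or for unbounded parameters. The proofs use a normalization of analytic
families due to Denef and van den Dries \cite{DD} and the notion of
sensitivity from \cite{LS}. The new steps are an induction that alternates
Weierstrass preparation with elimination, and a deletion rule whose errors do
not accumulate over time.

\section{Preliminaries on Deep Neural Networks and Analytic Functions}

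The notation follows \cite{source}. A DNN with $k$ hidden layers, input
$\sigma\in\R^{L_{\mathrm{in}}}$, and output
$\Phi(\sigma,\theta)\triangleq\Phi_k\in\R^n$ is given by
\[
\Phi_0\triangleq V_0^\top\begin{bmatrix}\sigma\\1\end{bmatrix},\qquad
\Phi_j\triangleq V_j^\top\phi_j(\Phi_{j-1}),\quad j\in\{1,\ldots,k\}.
\]
Here $\phi_j$ applies scalar activation functions entry by entry, except that
its last entry is the constant $1$. The vector $\theta\in\R^p$ lists the
entries of $V_0,\ldots,V_k$.

\begin{assumption}\label{as:main}
The activation functions are real analytic on $\R$. The inputs lie in a
compact set $\Omega\subset\R^{L_{\mathrm{in}}}$ and the parameters lie in a
compact set $\Theta\subset\R^p$, both nonempty.
\end{assumption}

\begin{rem}
Assumption \ref{as:main} covers the hyperbolic tangent, logistic, softplus,
Swish, and GELU activations. The upper bounds below use only the joint
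analyticity of $\Phi$ near $\Omega\times\Theta$. Hence, they also apply to
analytic architectures with skip connections or with softmax attention over a
fixed number of tokens.
\end{rem}

A \emph{sample} is a pair $z=(\sigma,y)\in\Omega\times\R^n$, and its loss is
\[
\ell(z,\theta)\triangleq\|\Phi(\sigma,\theta)-y\|^2 .
\]
The label $y$ is arbitrary and need not be generated by a DNN. A maximum over
an empty set is taken to be zero.

The following classical facts are used; see, e.g., \cite{Ruiz}. The ring of
real-analytic germs at a point is a Noetherian local ring. Let $\mathfrak m$
be its maximal ideal. Krull's theorem states that
$\bigcap_{D\ge1}(\mathcal I+\mathfrak m^D)=\mathcal I$ for every ideal
$\mathcal I$. Nakayama's lemma states that ideals with
$\mathcal I'\subset\mathcal I\subset\mathcal I'+\mathfrak m\mathcal I$ are
equal. The Weierstrass preparation theorem states that an analytic germ
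$b(t,\zeta)$ at the origin of $\R\times\R^q$ with $b(\cdot,0)\not\equiv0$ can
be written as $b(t,\zeta)=U(t,\zeta)\sum_{i=0}^{D}p_i(\zeta)t^i$ for some
$D\ge0$, where $U$ and the $p_i$ are analytic and $U(0,0)\ne0$.

\section{Bounding Analysis for Analytic Families}

This section shows that an analytic family, even after rescaling, is as small
as a finite-dimensional linear space on every data set. Lemmas
\ref{lem:closure} and \ref{lem:elim} give operations that preserve this
property, and Lemma \ref{lem:normal} gives a normal form. Lemma \ref{lem:main}
combines them, and Lemma \ref{lem:dnn} applies the result to the DNN loss.

Let $\F$ be a uniformly bounded family of real functions on a set $Z$. A
\emph{weighted maximum} is a seminorm
$N(f)=\max_{i\le T}\omega_i|f(z_i)|$, where $T$ is finite, $z_i\in Z$, and
$\omega_i>0$. Define
\[
B_N(\F)\triangleq\{\lambda f:\ \lambda\in\R,\ f\in\F,\ N(\lambda f)\le1\}.
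\]
Given a sequence $z_1,z_2,\ldots$ in $Z$, let
$\|f\|_i\triangleq\max_{j\le i}|f(z_j)|$. An index $i$ is
\emph{$(A,\delta)$-novel} for $\F$ if some $f\in\F$ satisfies
\[
|f(z_i)|>A\max\{\delta,\|f\|_{i-1}\}.
\]
The family $\F$ is \emph{compressible} if there is an integer $A\ge2$ with the
following two properties.
\begin{enumerate}
\item[(C1)] For every weighted maximum $N$ and every $\eta\in(0,1]$, the set
$B_N(\F)$ splits into at most $(2/\eta)^A$ classes of $N$-diameter at most
$\eta$.
\item[(C2)] For every sequence in $Z$ and every $\delta\in(0,\frac12]$, at
most $A\log_2(1/\delta)$ indices are $(A,\delta)$-novel.
\end{enumerate}
Because $\lambda$ is unrestricted, (C1) does not follow from a Lipschitz bound
in the parameters. Both properties persist when $A$ is increased. To verify
(C1), it suffices to split each \emph{finite} subset of $B_N(\F)$ into at most
$K\eta^{-K}$ classes, with $K$ independent of $N$, $\eta$, and the subset.
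Indeed, a subset with pairwise distances greater than $\eta/2$ then has at
most $K(2/\eta)^K$ elements, and the closed balls of radius $\eta/2$ about a
maximal such subset cover $B_N(\F)$.

\begin{lem}\label{lem:closure}
The following statements hold.
\begin{enumerate}
\item[(a)] Subfamilies and finite unions of compressible families on $Z$ are
compressible. If $\F$ is compressible and $\pi:Z'\to Z$ is any map, then
$\{f\circ\pi:f\in\F\}$ is compressible.
\item[(b)] If $Z$ is a finite union of sets on each of which $\F$ is
compressible, then $\F$ is compressible.
\item[(c)] Let $\F=\{f_\theta\}$ be compressible, where $\theta$ ranges over a
bounded subset of $\R^q$. Let $U_\theta:Z\to\R$ satisfy
$K^{-1}\le|U_\theta|\le K$ and be Lipschitz in $\theta$, uniformly on $Z$.
Then $\{U_\theta f_\theta\}$ is compressible.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), the numbers of classes and of novel indices at most add under finite
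unions. The map $\pi$ carries weighted maxima and sequences on $Z'$ to
weighted maxima and sequences on $Z$.

For (b), part (a) allows the sets to be taken disjoint. Then $N$ is the
largest of its restrictions to these sets, so intersecting the corresponding
classes gives (C1). A novel index remains novel in the subsequence of points
that lie in the same set, which gives (C2).

For (c), suppose that $\lambda U_\theta f_\theta$ and
$\lambda'U_\vartheta f_\vartheta$ have seminorm at most $1$. Then
$\lambda f_\theta/K$ and $\lambda'f_\vartheta/K$ belong to $B_N(\F)$, and
\[
N(\lambda U_\theta f_\theta-\lambda'U_\vartheta f_\vartheta)\le
K\,N(\lambda f_\theta-\lambda'f_\vartheta)+K\sup_Z|U_\theta-U_\vartheta|.
\]
Classify the elements by the class of $\lambda f_\theta/K$ at accuracy
$\eta/(2K^2)$ and by the cell of $\theta$ in a grid of mesh proportional to
$\eta$. This gives (C1). An index that is $(K^2A,\delta)$-novel for
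$\{U_\theta f_\theta\}$ is $(A,\delta)$-novel for $\F$, which gives (C2).
\end{proof}

\begin{lem}\label{lem:elim}
Let $\F$ consist of the functions
$f_\theta(z)=c(\theta)v(z)+h_\theta(z)$, where $c$, $v$, and $h_\theta$ are
uniformly bounded. If
\[
\G\triangleq\{h_\theta\}_\theta\cup
\{c(\vartheta)h_\theta-c(\theta)h_\vartheta\}_{\theta,\vartheta}
\]
is compressible, then $\F$ is compressible.
\end{lem}

\begin{proof}
Replacing $(c,v,h_\theta)$ by $(c/K,v/K,h_\theta/K^2)$ multiplies $\F$ and the
two parts of $\G$ by constants. By Lemma \ref{lem:closure}, it can therefore
be assumed that $|c|,|v|,|f_\theta|\le1$. Let $A$ be the constant for $\G$,
and note that
\begin{equation}\label{eq:elim}
c(\vartheta)f_\theta-c(\theta)f_\vartheta
=c(\vartheta)h_\theta-c(\theta)h_\vartheta\in\G .
\end{equation}

To prove (C1), take finitely many elements $\psi_j=\lambda_jf_{\theta_j}$ of
$B_N(\F)$, and let $\kappa_j\triangleq\lambda_jc(\theta_j)$. If all $\kappa_j$
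vanish, then all $\psi_j$ lie in $B_N(\G)$. Otherwise, number the elements so
that $|\kappa_1|$ is largest, and let
$t_j\triangleq\kappa_j/\kappa_1\in[-1,1]$. Then
\[
\psi_j-t_j\psi_1=\frac{\lambda_j}{c(\theta_1)}
\bigl(c(\theta_1)f_{\theta_j}-c(\theta_j)f_{\theta_1}\bigr)
\]
has seminorm at most $2$, so $(\psi_j-t_j\psi_1)/2\in B_N(\G)$ by
\eqref{eq:elim}. Classify this function at accuracy $\eta/4$ and the number
$t_j$ at accuracy $\eta/2$. This splits the $\psi_j$ into at most
$(5/\eta)(8/\eta)^A$ classes of diameter at most $\eta$.

To prove (C2), fix a sequence and $\delta$. Let $i$ be $(3A+2,\delta)$-novel
for $\F$, as witnessed by $f_\theta$, and let
$\Delta\triangleq\max\{\delta,\|f_\theta\|_{i-1}\}$. If
$|c(\theta)|\le\delta$, then $|h_\theta-f_\theta|\le\Delta$. Hence
$|h_\theta(z_i)|>(3A+1)\Delta$ and $\|h_\theta\|_{i-1}\le2\Delta$, so $i$ is
$(A,\delta^2)$-novel for $\G$.

Now suppose that $|c(\theta)|>\delta$. For $j\ge0$, define
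\[
m_j\triangleq\max\Bigl\{\delta,\
\inf_{\vartheta:\,|c(\vartheta)|>\delta}
\frac{\|f_\vartheta\|_j}{|c(\vartheta)|}\Bigr\}.
\]
This sequence does not depend on $i$ or $\theta$, is nondecreasing, and lies
in $[\delta,1/\delta]$. Thus $m_j\ge2m_{j-1}$ for at most $2\log_2(1/\delta)$
indices $j$. If $i$ is not one of them, then some $\vartheta$ with
$|c(\vartheta)|>\delta$ satisfies
\[
\frac{\|f_\vartheta\|_i}{|c(\vartheta)|}<2m_{i-1}
\le\frac{2\Delta}{|c(\theta)|}.
\]
Therefore, the function $g\in\G$ in \eqref{eq:elim} satisfies
\[
|g(z_i)|>3A|c(\vartheta)|\Delta,\qquad
\max\{\delta^2,\|g\|_{i-1}\}\le3|c(\vartheta)|\Delta,
\]
and $i$ is again $(A,\delta^2)$-novel for $\G$. In total, at most
$(2A+2)\log_2(1/\delta)$ indices are $(3A+2,\delta)$-novel for $\F$.
\end{proof}

Weierstrass preparation does not apply directly at a parameter where a
function vanishes identically in the input. The following form of the
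normalization in \cite{DD} handles this case.

\begin{lem}\label{lem:normal}
Every nonzero analytic germ $a(x,\theta)$ at $(0,0)$ can be written as
$a(x,\theta)=\sum_{j=1}^{r}c_j(\theta)b_j(x,\theta)$, where $c_j$ and $b_j$
are analytic and the germs $b_1(\cdot,0),\ldots,b_r(\cdot,0)$ are linearly
independent over $\R$.
\end{lem}

\begin{proof}
Expand $a=\sum_\alpha a_\alpha(\theta)x^\alpha$. Let $\mathcal I$ be the ideal
generated by the $a_\alpha$ in the ring of germs in $\theta$, and let
$c_1,\ldots,c_r$ be a generating set of least size. In the ring of germs in
$(x,\theta)$, truncating the expansion shows that
$a\in(c_1,\ldots,c_r)+\mathfrak m^D$ for every $D$. Krull's theorem gives
$a=\sum_jc_jb_j$ with analytic $b_j$.

Suppose that $\sum_j\gamma_jb_j(\cdot,0)=0$ is a nontrivial relation, with
$\gamma_r=1$ after renumbering and scaling. Then
\[
a=\sum_{j<r}(c_j-\gamma_jc_r)b_j+c_r\sum_{j\le r}\gamma_jb_j .
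\]
Every coefficient of the last sum, expanded in $x$, vanishes at $\theta=0$.
Hence, in the ring of germs in $\theta$, every $a_\alpha$ lies in
$\mathcal I'+\mathfrak m\mathcal I$, where $\mathcal I'\subset\mathcal I$ is
generated by the $r-1$ germs $c_j-\gamma_jc_r$. Nakayama's lemma gives
$\mathcal I=\mathcal I'$, which contradicts the minimality of $r$.
\end{proof}

\begin{lem}\label{lem:main}
Let $X\subset\R^d$ and $P\subset\R^q$ be compact, and let $a_1,\ldots,a_\nu$
be real analytic near $X\times P$. Then the family
\begin{equation}\label{eq:family}
f_\theta(x,v)\triangleq\sum_{s=1}^{\nu}a_s(x,\theta)v_s,\qquad\theta\in P,
\end{equation}
is compressible on $X\times[-1,1]^\nu$. In particular,
$\{a_1(\cdot,\theta)\}_{\theta\in P}$ is compressible on $X$.
\end{lem}

\begin{proof}
Fix $d$. Assign to each coefficient $a_s$ a \emph{level}
$l_s\in\{0,\ldots,d\}$ such that $\partial a_s/\partial x_j\equiv0$ for all
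$j>l_s$. The level $d$ is always admissible. The \emph{type} of the resulting
list is $(n_d,\ldots,n_0)$, where $n_l$ counts the coefficients of level $l$.
Types are well ordered lexicographically. The proof is by induction on the
type, simultaneously for all $\nu$, $q$, $X$, and $P$. The zero type gives the
zero function, which is compressible.

For the inductive step, it suffices to prove compressibility on some product
neighborhood of each $(x^0,\theta^0)\in X\times P$. Indeed, for fixed $x^0$,
finitely many of the parameter neighborhoods cover $P$, and Lemma
\ref{lem:closure}(a) applies on the intersection of the corresponding
neighborhoods of $x^0$. Finitely many of these intersections cover $X$, and
Lemma \ref{lem:closure}(b) applies. Translate so that $(x^0,\theta^0)=(0,0)$.
On a small box about this point, $a_s$ is a function of
$(x_1,\ldots,x_{l_s},\theta)$ only. Number the coefficients so that
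$l\triangleq l_1$ is the \emph{smallest} level. If the germ of $a_1$ is zero,
then deleting it lowers the type. Two cases remain.

\emph{Case $l=0$.} On the box, $a_1=c(\theta)$. Apply Lemma \ref{lem:elim}
with the function $v_1$ and $h_\theta=\sum_{s\ge2}a_sv_s$. The two parts of
$\G$ have the form \eqref{eq:family} in the variables $v_2,\ldots,v_\nu$, with
the coefficients
\[
a_s(x,\theta)\qquad\text{and}\qquad
c(\vartheta)a_s(x,\theta)-c(\theta)a_s(x,\vartheta),
\]
respectively. These coefficients are analytic and have level $l_s$. Both parts
therefore have smaller type, and the induction hypothesis applies to them.

\emph{Case $l\ge1$.} Apply Lemma \ref{lem:normal} to $a_1$ in the variables
$(x_1,\ldots,x_l)$ and $\theta$. For $\beta\in\R^r$, let
$b(x,\theta,\beta)\triangleq\sum_j\beta_jb_j(x,\theta)$. For each $\theta$ near
$0$, there are a unit vector $\beta$ and a number $\rho$ in a fixed interval
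$[0,R]$ with $(c_1(\theta),\ldots,c_r(\theta))=\rho\beta$. Thus it suffices to
treat the larger family
\begin{equation}\label{eq:larger}
\rho\,b(x,\theta,\beta)v_1+\sum_{s\ge2}a_s(x,\theta)v_s,
\end{equation}
in which $\theta$, $\rho$, and $\beta$ are independent parameters. By
compactness of the unit sphere and Lemma \ref{lem:closure}(a), it suffices to
do so for $(x,\theta,\beta)$ near $(0,0,\beta^0)$ and $\rho\in[0,R]$, where
$\beta^0$ is an arbitrary unit vector.

By linear independence, the germ $b(\cdot,0,\beta^0)$ is nonzero. After an
invertible linear change of $(x_1,\ldots,x_l)$, it is not identically zero on
the $x_l$-axis. This change preserves all levels, because all of them are at
least $l$. Weierstrass preparation gives
\[
b=U(x_1,\ldots,x_l,\theta,\beta)
\sum_{i=0}^{D}p_i(x_1,\ldots,x_{l-1},\theta,\beta)\,x_l^i
\]
near a compact box on which $U$ does not vanish and $|x_l|\le1$. Dividing
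\eqref{eq:larger} by $U$ yields
\[
\sum_{i=0}^{D}(\rho p_i)\,(x_l^iv_1)+\sum_{s\ge2}\frac{a_s}{U}\,v_s .
\]
This is a family of the form \eqref{eq:family} composed with the map
\[
(x,v)\mapsto(x,v_1,x_lv_1,\ldots,x_l^Dv_1,v_2,\ldots,v_\nu),
\]
which does not depend on the parameters. Each $a_s/U$ has level $l_s$, since
$l_s\ge l$, and each $\rho p_i$ has level $l-1$. Hence $n_l$ has decreased by
one and $n_{l+1},\ldots,n_d$ are unchanged, so the type is smaller. The
induction hypothesis and Lemma \ref{lem:closure}(a),(c) show that
\eqref{eq:larger} is compressible on the box. This completes the induction.
The last claim follows by taking $\nu=1$ and $v_1=1$.
\end{proof}

\begin{lem}\label{lem:dnn}
Under Assumption \ref{as:main}, there is an integer $A\ge2$, depending only on
$\Phi$, $\Omega$, and $\Theta$, such that the following statements hold for
all $T$, all $\omega_1,\ldots,\omega_T>0$, and all $\eta\in(0,1]$.
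\begin{enumerate}
\item[(a)] For any samples $z_1,\ldots,z_T$, consider those vectors
$(\lambda\omega_i\ell(z_i,\theta))_{i\le T}$, with $\lambda\ge0$ and
$\theta\in\Theta$, that lie in $[0,1]^T$. They split into at most $(2/\eta)^A$
classes of diameter at most $\eta$ in the maximum norm.
\item[(b)] For any samples $z_1,\ldots,z_T$, there is a set $I$ of at most
$(4/\eta)^A$ indices such that
\[
\max_{i\le T}\omega_i\ell(z_i,\theta)\le
(1+\eta)\max_{i\in I}\omega_i\ell(z_i,\theta)
\quad\text{for all }\theta\in\Theta .
\]
\item[(c)] For any $\theta_1,\ldots,\theta_T\in\Theta$, there is a set $I$ of
at most $(4/\eta)^A$ indices such that
\[
\max_{i\le T}\omega_i\ell(z,\theta_i)\le
(1+\eta)\max_{i\in I}\omega_i\ell(z,\theta_i)
\quad\text{for all samples }z .
\]
\end{enumerate}
\end{lem}

\begin{proof}
For $z=(\sigma,y)$, let $(y_0,\bar y)\triangleq(1,y)/\sqrt{1+\|y\|^2}$ and
$x\triangleq(\sigma,y_0,\bar y)$. Then $x$ lies in a fixed compact set, and
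\[
\ell(z,\theta)=(1+\|y\|^2)\,a(x,\theta),\qquad
a(x,\theta)\triangleq\|y_0\Phi(\sigma,\theta)-\bar y\|^2 .
\]
The function $a$ is analytic. Hence (a) is property (C1) from Lemma
\ref{lem:main}, with the factors $1+\|y_i\|^2$ absorbed in the weights.

For (b), use (a) at accuracy $\eta/2$. From each class that contains a vector
with an entry equal to $1$, select one such vector and put the index of that
entry in $I$. If $(\omega_i\ell(z_i,\theta))_i$ is nonzero, scale it so that
its largest entry is $1$. At the index selected for its class, the scaled
vector is at least $1-\eta/2\ge1/(1+\eta)$. This proves (b).

For (c), repeat both steps with the roles of $x$ and $\theta$ exchanged in
Lemma \ref{lem:main}. The factor $1+\|y\|^2$ then appears on both sides of the
inequality.
\end{proof}

\section{Bounds on the Size of the History Stack}

The preceding lemmas are now used to bound the number of samples that must be
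stored. In the remainder of the paper, $A$ is the constant in Lemma
\ref{lem:dnn}. The first theorem concerns a data set that is available in
full.

\begin{thm}\label{thm:offline}
Under Assumption \ref{as:main}, there is a constant $A_1$, depending only on
$\Phi$, $\Omega$, and $\Theta$, with the following property. For any samples
$z_1,\ldots,z_T$ and any $\eta\in(0,1]$, there are a set $I$ of at most
$(2/\eta)^{A_1}$ indices and weights $\omega_i\ge0$ such that, for all
$\theta\in\Theta$,
\begin{gather}
\max_{i\le T}\ell(z_i,\theta)\le(1+\eta)\max_{i\in I}\ell(z_i,\theta),
\label{eq:max}\\
\Bigl|\sum_{i\in I}\omega_i\ell(z_i,\theta)
-\sum_{i\le T}\ell(z_i,\theta)\Bigr|
\le\eta\sum_{i\le T}\ell(z_i,\theta).\label{eq:sum}
\end{gather}
\end{thm}

\begin{proof}
Lemma \ref{lem:dnn}(b) gives a set that satisfies \eqref{eq:max}. It suffices
to find a second set for \eqref{eq:sum} and take the union. Discard the
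samples whose loss vanishes on all of $\Theta$, and assume that some remain.
Let $\mathcal L(\theta)\triangleq\sum_i\ell(z_i,\theta)$, and define the
sensitivities \cite{LS}
\[
s_i\triangleq\sup_{\mathcal L(\theta)>0}
\frac{\ell(z_i,\theta)}{\mathcal L(\theta)}>0,\qquad
s\triangleq\sum_is_i .
\]
Choose $\theta_i$ at which the ratio is at least $s_i/2$. Apply Lemma
\ref{lem:dnn}(c) to these parameters, with accuracy $1$ and weights
$1/\mathcal L(\theta_i)$. This gives a set $I'$ of at most $4^A$ indices with
\[
s_i\le4\sum_{j\in I'}\frac{\ell(z_i,\theta_j)}{\mathcal L(\theta_j)}
\quad\text{for all }i .
\]
Summing over $i$ yields $s\le4^{A+1}$.

For $\mathcal L(\theta)>0$, let
$\psi_\theta(i)\triangleq\ell(z_i,\theta)/(s_i\mathcal L(\theta))\in[0,1]$, so
that $\sum_is_i\psi_\theta(i)=1$. Let $\eta'\triangleq\eta/(2\cdot4^{A+1})$.
By Lemma \ref{lem:dnn}(a), there are $R\le(2/\eta')^A$ vectors such that every
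$\psi_\theta$ is within $\eta'$ of one of them in the maximum norm. By
Carath\'eodory's theorem, some probability vector $\pi$ with at most $R+1$
nonzero entries gives each of these $R$ vectors the same mean as the
probability vector $(s_i/s)_i$. Therefore,
\[
\Bigl|s\sum_i\pi_i\psi_\theta(i)-1\Bigr|\le2s\eta'\le\eta .
\]
This is \eqref{eq:sum} with $\omega_i\triangleq s\pi_i/s_i$. If
$\mathcal L(\theta)=0$, then both sides of \eqref{eq:sum} vanish.
\end{proof}

Applying Theorem \ref{thm:offline} repeatedly to a stream would multiply the
error factors without bound. The following \emph{stack rule} avoids this by
keeping the stored samples in order of arrival. The first sample is stored. If
the stack is $(b_1,\ldots,b_m)$ and a new sample arrives, it is appended as
$b_{m+1}$. If some $i\le m+1$ then satisfies
\begin{equation}\label{eq:test}
\ell(b_i,\theta)\le m\max_{j\ne i}\,m^{m(i-j)}\ell(b_j,\theta)
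\quad\text{for all }\theta\in\Theta,
\end{equation}
then one such $b_i$ is deleted and the later entries move forward by one
position. Otherwise, nothing is deleted. The rule retains no information other
than the ordered stack, and it does not use the constant $A$.

\begin{thm}\label{thm:online}
Let Assumption \ref{as:main} hold, and define $M\triangleq4^A$ and
$C\triangleq M^{M(M+1)}$. For every sequence of samples and every $T\ge1$, the
stack $(b_1,\ldots,b_m)$ obtained from $z_1,\ldots,z_T$ has size $m\le M$, and
\begin{equation}\label{eq:online}
\max_{i\le T}\ell(z_i,\theta)\le m^{m(m+1)}\max_{j\le m}\ell(b_j,\theta)
\le C\max_{j\le m}\ell(b_j,\theta)\quad\text{for all }\theta\in\Theta .
\end{equation}
\end{thm}

\begin{proof}
Suppose that a sample is appended to a stack of size $m=M$. Apply Lemma
\ref{lem:dnn}(b) to the $m+1$ entries, with $\eta=1$ and $\omega_j=m^{-mj}$.
Some index $i$ lies outside $I$, and it satisfies \eqref{eq:test} because
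$2\le m$. Hence the size never exceeds $M$ after an update.

For a stack of size $m$, let $w_j\triangleq m^{(m+1)(m+1-j)}$ for
$j\le m+1$. It is shown by induction on $T$ that
\begin{equation}\label{eq:envelope}
\max_{i\le T}\ell(z_i,\theta)\le\max_{j\le m}w_j\ell(b_j,\theta)
\quad\text{for all }\theta\in\Theta .
\end{equation}
This holds for $T=1$. Since $w_{m+1}=1$, it remains true after a sample is
appended, with the maximum taken over $j\le m+1$. If nothing is deleted, then
$m$ increases, and so does every weight. If $b_i$ is deleted, then
\eqref{eq:test} and $w_i=m^{(m+1)(j-i)}w_j$ give
\[
w_i\ell(b_i,\theta)\le\max_{j\ne i}\,m^{1+j-i}w_j\,\ell(b_j,\theta).
\]
For $j<i$, the coefficient $m^{1+j-i}w_j$ is at most $w_j$, and $b_j$ keeps
position $j$. For $j>i$, it is at most $m^{m+1}w_j=w_{j-1}$, and $b_j$ moves
to position $j-1$. Thus the deleted term is dominated by the weighted maximum
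over the new stack, and no remaining entry loses weight. This proves
\eqref{eq:envelope}. Finally, $w_j\le m^{m(m+1)}$ gives \eqref{eq:online}.
\end{proof}

Theorem \ref{thm:online} controls the error on past samples. The next theorem
bounds how often the past fails to control the error at a new input. Let
$\mathcal D$ be the family of functions
$\sigma\mapsto\|\Phi(\sigma,\theta)-\Phi(\sigma,\vartheta)\|$ on $\Omega$,
where $\theta,\vartheta\in\Theta$. The \emph{$\epsilon$-eluder dimension}
\cite{RVR} is the largest length of a sequence $\sigma_1,\sigma_2,\ldots$ in
$\Omega$ for which there are $\epsilon'\ge\epsilon$ and $g_i\in\mathcal D$
such that $\sum_{j<i}g_i(\sigma_j)^2\le\epsilon'^2$ and
$g_i(\sigma_i)>\epsilon'$ for every $i$.

\begin{thm}\label{thm:eluder}
Under Assumption \ref{as:main}, there is an integer $A_2\ge2$, depending only
on $\Phi$, $\Omega$, and $\Theta$, such that $\mathcal D$ satisfies (C2) with
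the constant $A_2$. For every $\epsilon\in(0,1]$, the $\epsilon$-eluder
dimension is at most $A_2^3\log_2(A_2/\epsilon)$.
\end{thm}

\begin{proof}
The squares of the functions in $\mathcal D$ form an analytic family, which is
compressible with some constant $A'$ by Lemma \ref{lem:main}. An index that is
$(2A',\delta)$-novel for $\mathcal D$ is $(A',\delta^2)$-novel for the
squares. Hence the first claim holds with $A_2\triangleq2A'$.

Given a sequence as in the definition of the eluder dimension, join $i$ to
$j<i$ if $g_i(\sigma_j)>\epsilon'/A_2$. Each index is joined to fewer than
$A_2^2$ earlier indices. Greedy coloring therefore splits the sequence into
$A_2^2$ subsequences that contain no joined pair. Within each subsequence,
every index is $(A_2,\epsilon/A_2)$-novel, so its length is at most
$A_2\log_2(A_2/\epsilon)$.
\end{proof}

The following theorem gives the limits of these results. Call a finite set $S$
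of samples \emph{irreducible} if there are no proper subset $S_0$ and finite
constant $K$ such that
$\max_{z\in S}\ell(z,\theta)\le K\max_{z\in S_0}\ell(z,\theta)$ for all
$\theta\in\Theta$.

\begin{thm}\label{thm:lower}
The following statements hold for DNNs with a scalar output.
\begin{enumerate}
\item[(a)] Let $\Omega$ be the unit disc in $\R^2$, and let the DNN have one
hidden neuron. There are irreducible sets of arbitrarily large size if
$\Theta=[-1,1]^p$ and the activation is zero on $(-\infty,0]$ and positive on
$(0,\infty)$. The same is true if $\Theta=\R^p$ and the activation is $\tanh$.
\item[(b)] There is an absolute constant $\bar\theta$ such that, for
$\Omega=[-2,2]$ and $\Theta=[-\bar\theta,\bar\theta]^p$, the DNN with $k$
hidden layers of six $\tanh$ neurons has an irreducible set of size $2^k$.
Thus $M\ge2^k$, although $p=O(k)$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), take $T\ge2$ equally spaced points $\sigma_i$ on the unit circle,
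with zero labels, and fix $b\in(\cos(2\pi/T),1)$. Among these points,
$\sigma_i^\top\sigma-b$ is positive at $\sigma_i$ and negative elsewhere. For
an activation $\varsigma$ of the first kind,
$\varsigma(\sigma_i^\top\sigma-b)$ has positive loss only at $\sigma_i$. In
the second case, $1+\tanh(R(\sigma_i^\top\sigma-b))$ tends to $2$ at
$\sigma_i$ and to $0$ at the other points as $R\to\infty$. Hence no sample can
be omitted.

For (b), define $Q_0(\sigma)\triangleq\sigma$ and $Q_{j+1}\triangleq Q_j^2-2$.
Since $Q_j(2\cos t)=2\cos(2^jt)$, the polynomial $Q_k$ has $2^k$ simple roots
in $\Omega$. Take these roots as inputs, with zero labels. For a root $a$, let
\[
W_0\triangleq1,\qquad W_{j+1}\triangleq W_j\cdot(Q_j+Q_j(a)).
\]
By induction, $Q_j(\sigma)-Q_j(a)=(\sigma-a)W_j(\sigma)$. Hence $W_k$ is
nonzero at $a$ and vanishes at every other root.

A small multiple of $W_k$ is now approximated using the standard
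finite-difference approximation of a square (see \cite{Pinkus}),
\[
\mathrm{sq}(t)\triangleq\frac{\tanh(1+t)+\tanh(1-t)-2\tanh1}{\tanh''(1)}
=t^2+O(t^4).
\]
For $\epsilon\in(0,1]$, let $\epsilon_j\triangleq\epsilon^{2^j}$,
$\hat Q_0\triangleq\epsilon\sigma$, $\hat W_0\triangleq\epsilon$, and
\begin{align*}
\hat Q_{j+1}&\triangleq\mathrm{sq}(\hat Q_j)-2\epsilon_{j+1},\\
\hat W_{j+1}&\triangleq
\tfrac14\mathrm{sq}\bigl(\hat W_j+\hat Q_j+\epsilon_jQ_j(a)\bigr)
-\tfrac14\mathrm{sq}\bigl(\hat W_j-\hat Q_j-\epsilon_jQ_j(a)\bigr).
\end{align*}
Each step is one layer of six neurons. Because $|Q_j(a)|\le2$, all weights and
biases are bounded by an absolute constant. By induction,
$\hat Q_j/\epsilon_j\to Q_j$ and $\hat W_j/\epsilon_j\to W_j$ on $\Omega$ as
$\epsilon\to0$. For the DNN with output $\hat W_k$, the largest loss at the
other roots divided by the loss at $a$ therefore tends to zero. Hence $a$
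cannot be omitted.
\end{proof}

\begin{rem}
Theorem \ref{thm:lower}(a) covers the ReLU. It also covers the smooth
activation that equals $e^{-1/t}$ for $t>0$ and zero otherwise, which
satisfies the activation bounds assumed in \cite{source}. Thus Theorems
\ref{thm:offline} and \ref{thm:online} cannot be deduced from bounds on the
first and second derivatives alone.
\end{rem}

\section{Bounds on the Tracking Error without a Taylor Remainder}

The stack rule can replace the Taylor expansion in the analysis of an adaptive
controller. Let $L_{\mathrm{in}}=n$, and consider the plant
$\dot x=f(x,t)+u$ in $\R^n$, where $f$ is unknown, continuous, and locally
Lipschitz in $x$. Let $x_d$ be any continuously differentiable reference with
$\|x_d\|\le\bar x_d$, and let $e\triangleq x-x_d$. Fix $\bar e>0$, and let
$\Omega$ be the closed ball of radius $\bar x_d+\bar e$ about the origin. Let
$\bar\Phi$ bound $\|\Phi\|$ on $\Omega\times\Theta$; for the usual
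activations, \cite[Lemma 1]{source} gives an explicit value.

\begin{assumption}\label{as:plant}
There is an unknown $\theta^*\in\Theta$ such that
$\|f(x,t)-\Phi(x,\theta^*)\|\le\bar\varepsilon$ for all $x\in\Omega$ and
$t\ge0$. The state is measured, and so is
$y(t)\triangleq f(x(t),t)+\xi(t)$, where $\xi$ is continuous and
$\|\xi\|\le\bar\xi$. That is, $y$ is a measurement of $\dot x-u$. The initial
error satisfies $\|e(0)\|\le\bar e$, and the gain $k_e$ satisfies
$k_e\bar e>2\bar\Phi+\bar\varepsilon$.
\end{assumption}

Fix any update period $\tau>0$ and any $\eta\in(0,1]$, and let
$M'\triangleq(8C/\eta)^{A+1}$. The controller keeps a main stack and an
auxiliary stack, both initially empty. On the $i^{\mathrm{th}}$ period
$[(i-1)\tau,i\tau]$, it performs the following steps.
\begin{enumerate}
\item It selects $\hat\theta_i\in\Theta$ to minimize the largest loss over the
two stacks. Let $J_i$ denote the minimum value.
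\item It applies $u=\dot x_d-k_ee-\Phi(x,\hat\theta_i)$. It keeps the sample
$z_i=(x(t_i),y(t_i))$ at a time $t_i$ in the period at which the loss of
$\hat\theta_i$ is largest. Let $E_i\triangleq\ell(z_i,\hat\theta_i)$.
\item It passes $z_i$ to the main stack, which follows the stack rule. If
$E_i>(1+\eta)J_i$, it also appends $z_i$ to the auxiliary stack. The auxiliary
stack is emptied whenever its size exceeds $M'$.
\end{enumerate}
Between updates, the stacks hold at most $M+M'$ samples. Given $\Phi$,
$\Omega$, $\Theta$, and $\eta$, this number does not depend on the plant, the
reference, the elapsed time, $\bar\varepsilon$, or $\bar\xi$.

\begin{thm}\label{thm:control}
Let Assumptions \ref{as:main} and \ref{as:plant} hold, and let
$\varepsilon\triangleq\bar\varepsilon+\bar\xi$. Under the controller above,
the solution exists for all $t\ge0$, remains in $\Omega$, and satisfies
\begin{equation}\label{eq:ultimate}
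\limsup_{t\to\infty}\|e(t)\|\le\frac{(1+\eta)\varepsilon+\bar\xi}{k_e}.
\end{equation}
If $\varepsilon=0$, then $\dot e=-k_ee$ on all but at most $M$ periods. If
$0<\varepsilon\le\frac12$, then
$\|f(x(t),t)-\Phi(x(t),\hat\theta_i)\|\le K\varepsilon$ on all but at most
$A_2\log_2(1/\varepsilon)$ periods, where $K\triangleq A_2(\sqrt C+1)+2$.
\end{thm}

\begin{proof}
On the $i^{\mathrm{th}}$ period, the error satisfies
\begin{equation}\label{eq:error}
\dot e=-k_ee+f(x,t)-\Phi(x,\hat\theta_i),\qquad
\|f(x,t)-\Phi(x,\hat\theta_i)\|\le\sqrt{E_i}+\bar\xi .
\end{equation}
When $\|e\|=\bar e$, the model error is at most
$2\bar\Phi+\bar\varepsilon<k_e\bar e$. Hence $\|e\|\le\bar e$ and $x\in\Omega$
for all time. Every sample satisfies $\ell(z_i,\theta^*)\le\varepsilon^2$, so
$J_i\le\varepsilon^2$.

Let $H_i(\theta)\triangleq\max_{j\le i}\ell(z_j,\theta)$. The samples are
bounded, so these functions are uniformly bounded and uniformly Lipschitz on
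$\Theta$. They increase with $i$, and therefore converge uniformly to a
continuous function $H_\infty$. By Theorem \ref{thm:online},
\begin{equation}\label{eq:past}
H_{i-1}(\hat\theta_i)\le CJ_i .
\end{equation}
Two cases are considered.

\emph{Case $\min_\Theta H_\infty=0$.} Then $J_i=0$ for all $i$, and
\eqref{eq:past} gives $\ell(z_j,\hat\theta_i)=0$ for $j<i$. Let $S$ be any
finite set of indices with $E_i>0$. Choose positive weights on $S$ that
decrease so quickly that $\omega_iE_i>2\omega_j\ell(z_j,\hat\theta_i)$
whenever $i<j$. Apply Lemma \ref{lem:dnn}(b) to these samples with accuracy
$1$. Evaluating its inequality at $\hat\theta_i$ shows that every $i\in S$
belongs to $I$. Hence $E_i=0$ for all but at most $M$ indices. This case
includes $\varepsilon=0$, which proves the second claim of the theorem.

\emph{Case $\min_\Theta H_\infty>0$.} By uniform convergence, there is an
$i_0$ such that $H_\infty\le2H_{i-1}$ on $\Theta$ for all $i\ge i_0$. By
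\eqref{eq:past}, $H_\infty(\hat\theta_i)\le2CJ_i$ for these $i$. Let $S$ be a
finite set of indices $i\ge i_0$ whose samples are appended to the auxiliary
stack with no emptying in between. For $i,j\in S$, define
\[
\psi_i(j)\triangleq\frac{\ell(z_j,\hat\theta_i)}{H_\infty(\hat\theta_i)}
\in[0,1],\qquad\gamma\triangleq\frac{\eta}{2C}.
\]
If $j<i$, then $z_j$ is stored when $\hat\theta_i$ is selected, so
$\ell(z_j,\hat\theta_i)\le J_i$. Since $E_i>(1+\eta)J_i$, it follows that
$\psi_i(i)>\psi_i(j)+\gamma$.

By Lemma \ref{lem:dnn}(a), the vectors $\psi_i$ split into at most
$(4/\gamma)^A$ classes of diameter at most $\gamma/2$. If $j<i$ belong to the
same class, then $\psi_i(i)>\psi_j(j)+\gamma/2$. Each class therefore contains
at most $1+2/\gamma\le4/\gamma$ indices, and $|S|\le(4/\gamma)^{A+1}=M'$.
Consequently, the auxiliary stack is emptied at most once from period $i_0$
on, and only finitely many samples are ever appended to it.

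In both cases, $E_i\le(1+\eta)\varepsilon^2$ for all large $i$, and
\eqref{eq:error} yields \eqref{eq:ultimate}.

For the last claim, let
$g_i\triangleq\|\Phi(\cdot,\hat\theta_i)-\Phi(\cdot,\theta^*)\|\in\mathcal D$.
By \eqref{eq:past}, $g_i(x(t_j))\le(\sqrt C+1)\varepsilon$ for $j<i$. Theorem
\ref{thm:eluder} with $\delta=\varepsilon$ gives
$g_i(x(t_i))\le A_2(\sqrt C+1)\varepsilon$ for all but at most
$A_2\log_2(1/\varepsilon)$ indices. The claim follows from
$\sqrt{E_i}\le g_i(x(t_i))+\varepsilon$ and \eqref{eq:error}.
\end{proof}

\begin{rem}
For $\bar\xi=0$, the bound \eqref{eq:ultimate} is $1+\eta$ times the bound
$\bar\varepsilon/k_e$ obtained when $\theta^*$ is known, and it does not
require $\hat\theta_i$ to approach $\theta^*$. The test \eqref{eq:test} and
the minimization in Step 1 are global nonconvex problems of bounded size, and
it is not claimed that a gradient law solves them. If $\hat\theta_i\in\Theta$
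is produced by any other update law, let $J_i$ be its largest loss on the
stacks. Then \eqref{eq:past} and the uniform convergence of $H_i$ still give
$\limsup_iE_i\le C\limsup_iJ_i$. Thus the ultimate tracking error is bounded
in terms of a measured stack residual instead of the unmeasured quantity
$\rho_0(\|\sigma\|)\|\tilde\theta\|^2$.
\end{rem}

\end{document}
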